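# MULTIPLE HYPOTHESIS TESTING WITH ONE STATE PER HYPOTHESIS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Yakowitz showed that, when every pair among $M$ simple hypotheses has suitable separating events (his Assumption 1), a nonrandomized automaton with $M$ states can test the hypotheses with arbitrarily small long-run error. This paper proves his theorem, with the same assumption and conclusion, from one auxiliary constant and three one-line inequalities. When randomization is allowed, or the laws are atomless, a second construction needs no induction and assumes only that no two of the laws are each bounded by a multiple of the other. Its states form a cycle whose transition probabilities are given by a single formula.

*AMS subject classifications.* Primary 62F05; Secondary 60J10.

*Key words and phrases.* Finite memory, multiple hypotheses, finite automata, detailed balance.

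**1. Introduction and preliminaries.** We work in the finite memory setting of Robbins [7], Hellman and Cover [3] and Yakowitz [10]. Let $P_1,\dots,P_M$, $M\ge2$, be probabilities on a measurable space $(\mathscr X,\mathscr A)$. A *finite automaton* (FA) consists of a finite state set $S$ and a measurable map $f:S\times\mathscr X\to S$. On reading $X_n$ it passes from state $s(n)$ to state $f(s(n),X_n)$. If the $X_n$ are independent with common law $P_k$, the states form a Markov chain. Our tests have $S=\{1,\dots,M\}$, and state $k$ stands for the decision that $P_k$ is the true law.

DEFINITION. Suppose that under each $P_k$ the chain has a unique invariant probability $v_k$. The FA then has *probability of error*
$$\max_{1\le k\le M}\,\bigl(1-v_k(k)\bigr).$$
The testing problem is *solvable with $M$ states* if this number can be made arbitrarily small by the choice of $f$.

Section 2 proves Theorem 1 of [10] in full. The only outside fact it uses is that a finite irreducible chain has a unique invariant probability. Section 3, which is not needed for that proof, gives the cyclic construction for randomized automata and for atomless laws. It ends with an example showing that cycles alone cannot yield the general theorem.

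We recall the background. Robbins [7] posed a finite memory version of the two-armed bandit problem. Hellman and Cover [3] found the infimum of the error for two hypotheses and a given number of states, and showed in [4] that randomization can save arbitrarily much memory. According to [10], Sagalowicz [8] conjectured Theorem 1 and proved some cases, including $M=3$. Shubert [9] gave an error bound for three hypotheses, and Koplowitz [6] treated the different model in which the transition rule may vary with time. Later developments are surveyed in [1].

The closest work, and the only earlier proof of the general theorem known to us, is [10]. Section 2 retains Yakowitz's idea of attaching each new state to the old state that the new hypothesis favors. He fixes the point of attachment first, by a pigeonhole argument over an infinite family of machines. He then solves for the renormalized invariant probabilities in three cases and adjusts two tolerances to fit the resulting estimates.

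Two changes remove these steps. We make the old machine accurate enough to tolerate the new state *wherever* it is attached, so that only one old machine is ever examined. We also compare unnormalized weights, which the new state leaves untouched.

**2. FA solvability with one state per hypothesis.**

LEMMA. *Let the states of a finite Markov chain be the vertices of a tree, and for $i\ne j$ let the transition probability $p_{ij}$ be positive exactly when $i$ and $j$ are adjacent. Give one vertex weight $1$, and define the other weights, moving outward along the edges, by*
$$w(j)\,p_{ji}=w(i)\,p_{ij}.$$
*Then the chain has a unique invariant probability, and it is proportional to $w$.*

PROOF. The displayed equation also holds, trivially, for equal or nonadjacent states. Summing it over $i$ gives $w(j)=\sum_i w(i)p_{ij}$. Uniqueness follows from irreducibility. ∎

The following is the assumption of [10].

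ASSUMPTION 1. There are events $A_{ij}(\varepsilon)$, for $i\neq j$ and $\varepsilon>0$, such that

(i) $P_k(A_{ij}(\varepsilon))>0$ for all $k$;

(ii) $A_{ij}(\varepsilon)\cap A_{il}(\varepsilon')=\varnothing$ for $j\ne l$ and all $\varepsilon,\varepsilon'>0$;

(iii) $P_i(A_{ij}(\varepsilon))<\varepsilon\,P_i(A_{ji}(\varepsilon))$.

THEOREM 1 (Yakowitz). *Under Assumption 1, the testing problem is solvable with $M$ states, without randomization.*

PROOF. Consider a tree on $\{1,\dots,m\}$, $m\le M$, whose edges are labeled with positive numbers. It defines an FA: from $i$, cross the edge $\{i,j\}$ with label $h$ if the observation lies in $A_{ij}(h)$, and stay at $i$ if no such event occurs. By (ii) this rule is unambiguous. By (i) the lemma applies under every $P_k$, $k\le M$; let $w_k$ denote the weights, with $w_k(1)=1$. Adding a leaf to the tree changes none of the existing weights.

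We show by induction on $m$ that for every $\varepsilon>0$ some such tree satisfies
$$w_k(j)<\varepsilon\,w_k(k)\qquad\text{for all distinct } j,k\le m. \tag{1}$$
For $m=M$ this gives $1-v_k(k)<(M-1)\varepsilon$ for every $k$, which proves the theorem.

For $m=1$ there is nothing to check. Given $m>1$ and $\varepsilon$, put
$$a=\min_{k,\,j<m}P_k(A_{mj}(\varepsilon)),$$
so that $0<a\le1$. Take a tree on $\{1,\dots,m-1\}$ satisfying (1) with $a\varepsilon$ in place of $\varepsilon$. Let $t$ be a vertex at which $w_m$ is largest, and join $m$ to $t$ by an edge labeled $\varepsilon$. The weights of the new vertex are given by
$$w_k(m)\,P_k(A_{mt}(\varepsilon))=w_k(t)\,P_k(A_{tm}(\varepsilon)).$$
Therefore
$$
\begin{aligned}
w_m(j)&\le w_m(t)<\varepsilon\,w_m(m) &&\text{for } j<m,\text{ by (iii)},\\
w_t(m)&<\varepsilon\,w_t(t) &&\text{by (iii)},\\
w_k(m)&\le w_k(t)/a<\varepsilon\,w_k(k) &&\text{for } k<m,\ k\ne t.
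\end{aligned}
$$
These are all the cases of (1) involving $m$. The other cases hold already, since $a\le 1$. ∎

REMARK. The proof amounts to a finite recipe. Set $\varepsilon_M=\varepsilon$ and $\varepsilon_{m-1}=\varepsilon_m\min_{k,j<m}P_k(A_{mj}(\varepsilon_m))$. Then, for $m=2,\dots,M$, attach $m$ with label $\varepsilon_m$ to an earlier state of greatest weight under $P_m$.

**3. Randomization and cyclic FA's.** A *randomized* FA reads, with each observation $X_n$, an independent variable $Y_n$ uniform on $[0,1]$. Write $P\preceq Q$ if there is a finite constant $C$ such that $P(A)\le CQ(A)$ for every event $A$. In this notation, condition (12) of [10] reads as follows.

ASSUMPTION 1′. There are no distinct $i,j$ with both $P_i\preceq P_j$ and $P_j\preceq P_i$.

This follows from Assumption 1. Indeed, if both relations held with constant $C$, two uses of (iii) would give $P_i(A_{ij}(\varepsilon))<\varepsilon^2C^2P_i(A_{ij}(\varepsilon))$, which is false for small $\varepsilon$.

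Yakowitz treats Assumption 1′ by constructing events satisfying Assumption 1 on $\mathscr X\times[0,1]$ and then applying Theorem 1. Both steps can be bypassed. Call an FA *cyclic* if its states can be arranged in a circle so that each transition either stays in place or advances one step.

THEOREM 2. *Under Assumption 1′, the testing problem is solvable with $M$ states by randomized cyclic FA's. If in addition all the $P_k$ are atomless, it is solvable with $M$ states by nonrandomized cyclic FA's.*

PROOF. By Assumption 1′, $\preceq$ is a partial order on the hypotheses. Number them so that $P_k$ is maximal among $P_k,\dots,P_M$, and fix $0<\varepsilon<1$. For $k<i$ the relation $P_k\preceq P_i$ fails, so some event $B_{ki}$ has $P_i(B_{ki})<\varepsilon^MP_k(B_{ki})$. Define
$$g_i=\varepsilon^{\,i}+\sum_{k<i}\frac{\mathbf 1_{B_{ki}}}{P_k(B_{ki})},$$
and let $K$ be a common upper bound for these functions. Let the FA advance from $i$ to $i+1$ (mod $M$) when $Y_n\le g_i(X_n)/K$.

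Under $P_k$ the probability of leaving $i$ is $E_kg_i/K>0$, where $E_k$ denotes expectation. The chain is irreducible, and invariance means that the flow is the same along every edge of the cycle. Hence $v_k(i)$ is proportional to $1/E_kg_i$. Now
$$E_kg_k\le\varepsilon^k+(k-1)\varepsilon^M\le M\varepsilon^k,\qquad E_kg_i\ge\varepsilon^{k-1}\quad(i\ne k).$$
For $i<k$ the second bound comes from the constant term of $g_i$. For $i>k$ it comes from the $k$th summand, whose expectation is $1$. Thus $v_k(i)\le M\varepsilon\,v_k(k)$ for $i\ne k$, and the probability of error is at most $M(M-1)\varepsilon$.

For the last assertion we use a theorem of Dvoretzky, Wald and Wolfowitz [2]: if $P_1,\dots,P_M$ are atomless and $\varphi:\mathscr X\to[0,1]$ is measurable, there is an event $D$ with $P_k(D)=E_k\varphi$ for all $k$. Take such an event $D_i$ for $\varphi=g_i/K$, and let the FA advance from $i$ when $X_n\in D_i$. No transition probability changes. ∎

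For atomless laws this is a second proof of Theorem 1. The next example shows why Section 2 does not use cycles.

EXAMPLE. Let $M=3$ and $\mathscr X=\{0,x_1,y_1,x_2,y_2,\dots\}$, and put $p_n=4^{-n}/n!$. Assign the pairs $(1,2),(1,3),(2,3)$ in rotation to $n=1,2,\dots$. If $n$ carries $(i,j)$, set
$$P_i(x_n)=P_j(y_n)=p_n/n,$$
and let the other four values $P_k(x_n),P_k(y_n)$ equal $p_n$. Each law puts its remaining mass, which is at least $1/3$, at $0$. Assumption 1 holds with $A_{ij}(\varepsilon)=\{x_n\}$ and $A_{ji}(\varepsilon)=\{y_n\}$, where $n>1/\varepsilon$ carries $(i,j)$.

Suppose a nonrandomized cyclic FA on $\{1,2,3\}$ leaves state $i$ on the event $D_i$ and has probability of error below $1/4$. No $D_i$ is empty, since an absorbing state would carry the invariant probability under every hypothesis. So $v_k(i)$ is proportional to $1/P_k(D_i)$, and
$$P_k(D_l)>3P_k(D_k)\qquad(l\neq k). \tag{2}$$
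In particular no $D_k$ contains $0$.

Let $n$ be least such that $\{x_n,y_n\}$ meets some $D_k$. Under $P_k$, the points of larger index have total mass at most $2\sum_{r>n}p_r<p_n/n\le P_k(D_k)$. By (2), all three exit events therefore meet $\{x_n,y_n\}$. Now let $q$ be the hypothesis outside the pair carried by $n$. Then $P_q(D_q)\ge p_n$, while $P_q(D_l)<3p_n$ for every $l$. This contradicts (2), so every such FA has probability of error at least $1/4$.

**4. Acknowledgments.** Theorem 1, both assumptions, the rule for attaching a new state, and randomized $M$-state solvability under Assumption 1′ are taken from Yakowitz [10]. The lemma is the standard reversibility of Markov chains on trees; see Kelly [5]. The use of small artificial exit probabilities to hold an automaton in a state goes back to Hellman and Cover [3]. We know of no earlier source for the cyclic construction, but we know the thesis [8] only through the account in [10].
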